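\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newtheorem{observation}{Observation}

\title{Tight Bounds on the Number of Variables in Cardinality Encodings with Sorted Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variables in Cardinality Encodings with Sorted Outputs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\noindent Totalizers, sorting networks and selection networks encode cardinality constraints as \emph{counters}: when $j\le k$ of the $n$ inputs are true, unit propagation sets the $j$-th of $k$ outputs. Replacing comparators by larger sorters saves variables at the price of more clauses. We study how much can be saved by any method. We prove that every counter with $V$ auxiliary variables and $M$ clauses, of arbitrary width and form, satisfies $V\log\log(4+M/V)=\Omega(k\log k)$. It follows that for $k=\Theta(n)$ and $1\le\lambda\le2^n$ the minimum of $\lambda V+M$ is $\Theta(\lambda n\log n/\log\log(4+\lambda))$, and that networks of $m$-sorters attain it. For every $k\le n$ and every clause budget $M\ge n^{1+\varepsilon}$, with $\varepsilon>0$ fixed, we show that the least number of variables of a counter, inputs included, is $\Theta(n+k\log k/\log\log M)$. Here the upper bound needs a new encoding, which for some $k$ beats the standard encoding of every selection network by a factor of order $\log n/\log\log n$. All our encodings are arc-consistent. The lower bound does not cover encodings that lack the outputs.
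\end{abstract}

\section{Introduction}

A constraint $x_1+\dots+x_n<k$ is often given to a SAT-solver in two parts. The first is a CNF formula that counts the true inputs in unary, so that unit propagation sets an output $y_j$ as soon as $j$ inputs are true, for $1\le j\le k$. The second is the unit clause $\neg y_k$. We call the first part a \emph{counter}. Its outputs allow the bound to be tightened during optimization, and they pass the count on to other constraints.

A counter can trade variables against clauses. For $k=n$ the direct encoding has only the $n$ outputs as auxiliary variables, but it has $2^n-1$ clauses. An optimal comparator network has $\Theta(n\log n)$ of both. This paper is about what lies in between. For example, can a counter with $k=n$ have $O(n)$ variables and polynomially many clauses?

\vspace{0.1cm}

\noindent {\bf Related work:} The totalizer \cite{bb} has $O(n\log n)$ variables and $O(n^2)$ clauses, and the sequential counter \cite{sinz} has $O(nk)$ of both. Sorting networks were used as encodings in \cite{es}, and selection networks of size $O(n\log^2k)$ in \cite{asin,codish}. The network of \cite{aks} reduces this size to $O(n\log k)$. Ab\'io et al.\ \cite{abio} measure an encoding with $V$ auxiliary variables and $M$ clauses by $\lambda V+M$, and optimize this value within one recursive family. With this measure in mind, Karpi\'nski and Piotr\'ow \cite{kp} build selection networks from directly encoded $m$-sorters, and show that $m=4$ saves variables. Their paper is our starting point. Sorting networks of $m$-sorters with depth $O(\log n/\log m)$ are described by Chv\'atal \cite{chvatal}, following Ajtai, Koml\'os and Szemer\'edi.

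Less is known from below. The bounds of \cite{ksv,kps} for cardinality constraints are linear and concern clauses. Trade-offs that ignore propagation, such as those for parity in \cite{ekms}, cannot yield superlinearly many variables here, since binary adders need only $O(n)$. Unit propagation is closely related to monotone circuits \cite{bknw}, and monotone circuits of fan-in two need $\Omega(n\log n)$ gates to sort \cite{ls,pv}. This does not limit the number of variables once polynomially many clauses are allowed. The bounds of \cite{alekseyev,dkp} hold for networks only.

\vspace{0.1cm}

\noindent {\bf Our contribution:} We prove that every counter satisfies
\[
  V\cdot\log\log(4+M/V)=\Omega(k\log k)
\]
(Theorem \ref{thm:lower}). No assumption is made about the width of the clauses, and propagation may follow cycles. So the answer to the question above is negative. To our knowledge this is the first superlinear bound on the number of variables of a polynomial-size counter. The bound is tight in three senses.
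\begin{enumerate}
\item For every $k\le n$ and every clause budget $M\ge n^{1+\varepsilon}$, with $\varepsilon>0$ fixed, the least number of variables, inputs included, is $\Theta(n+k\log k/\log\log M)$ (Theorem \ref{thm:all}). Selection networks do not always attain this. For $k=\floor{n/\log n}$ and polynomial $M$ their standard encodings need $\Omega(n\log n/\log\log n)$ variables, while our new encoding has $O(n)$.
\item For $k=\Theta(n)$ and $1\le\lambda\le2^n$, the minimum of $\lambda V+M$ over all counters is $\Theta(\lambda n\log n/\log\log(4+\lambda))$ (Theorem \ref{thm:lambda}). It is attained by networks of directly encoded $m$-sorters with $m\approx\log\lambda$. In this range the model of \cite{kp} is therefore optimal up to a constant factor.
\item For $k=n$ and $\omega(\log\log n)\le\log\log M\le o(\log n)$ we also find the leading constant. The least number of auxiliary variables is $(1+o(1))\,n\log n/\log\log M$ (Theorem \ref{thm:const}).
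\end{enumerate}
All matching encodings are arc-consistent. The results are asymptotic. The first two upper bounds use \cite{chvatal} and are not meant for implementation.

For the lower bound we switch on random inputs one at a time and look at a window of consecutive steps. We show that the count reached at the end of the window can be derived again from a few fresh inputs and from some \emph{marked} inputs of the window. A counter never overcounts, so almost all new inputs must be marked, and this holds at about $\log k$ different window lengths. On the other hand, an average variable causes only about $\log\log(M/V)$ marks over all lengths together. Summing over geometrically growing time scales is borrowed from lower bounds for data structures \cite{fs}.

\vspace{0.1cm}

\noindent {\bf Structure of the paper:} Section \ref{sec:pre} defines counters and recalls the results that we use. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs the new encoding. These two sections are independent. Section \ref{sec:comp} combines them and compares the optimum with networks and totalizers. Section \ref{sec:concl} concludes.

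\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $(a,b]=\{a+1,\dots,b\}$ and $t_+=\max(t,0)$. The base of $\log$ is $2$. Clauses are often written as implications.

\begin{definition}[counter]\label{def:counter}
Let $1\le k\le n$. Let $\varphi$ be a CNF formula over input variables $x_1,\dots,x_n$ and auxiliary variables, the latter including the outputs $y_1,\dots,y_k$. We call $\varphi$ an \emph{$(n,k)$-counter} if for every $S\subseteq[n]$:
\begin{enumerate}
\item[(C1)] unit propagation from $\{x_i:i\in S\}$ derives $y_j$ for all $j\le\min(k,|S|)$,
\item[(C2)] $\varphi$ has a model in which $x_i$ is true exactly for $i\in S$, and $y_j$ is true exactly for $j\le|S|$.
\end{enumerate}
The counter is \emph{arc-consistent} if, in addition,
\begin{enumerate}
\item[(C3)] for $|S|<k$, unit propagation from $\{x_i:i\in S\}\cup\{\neg y_{|S|+1}\}$ derives $\neg x_i$ for all $i\notin S$.
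\end{enumerate}
\end{definition}

If $\varphi$ is a counter, then $\varphi\wedge\neg y_j$ encodes $x_1+\dots+x_n<j$. We denote the number of auxiliary variables by $V$. Note that $V\ge k$.

\begin{definition}[standard encoding]
An \emph{$m$-sorter}, or sorter of order $m$, outputs its $m$ input bits in non-increasing order. The \emph{standard encoding} of a network of sorters has a new variable for each output of each sorter. Its clauses say that any $p$ inputs of a sorter imply its $p$-th output.
\end{definition}

An $m$-sorter thus costs $m$ variables and $2^m-1$ clauses. The standard encoding of a selection network, that is, of a network whose first $k$ outputs are the $k$ largest inputs in sorted order, is a counter. The next observation is well known.

\begin{observation}\label{obs:net}
Evaluate a network of sorters on a binary input. In the standard encoding, unit propagation from the inputs of value $1$ sets all wires of value $1$ to true. If, moreover, all network outputs of value $0$ are set to false, then it sets all wires of value $0$ to false.
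\end{observation}

\begin{proof}
The first claim follows by induction from the first sorter, and the second by induction from the last one. Indeed, if $p$ inputs of a sorter are true and its output $p+1$ is false, then each remaining input is forced to be false. \qed
\end{proof}

For a sorting network with outputs $o_1,o_2,\dots$, the \emph{output clauses} are $o_j\Rightarrow y_{\min(j,k)}$ for all $j$, and $y_{j+1}\Rightarrow y_j$ for $j<k$. By Observation \ref{obs:net}, a sorting network on $x_1,\dots,x_n$ together with its output clauses is an arc-consistent counter.

\begin{theorem}[\cite{aks,chvatal}]\label{thm:aks}
For all $m\ge2$ and $N\ge1$ there is a sorting network on $N$ wires with sorters of order at most $m$ and depth $O(1+\log N/\log m)$.
\end{theorem}

Chv\'atal's bound is $(48+o(1))\log_mN+115$ for $N\ge m$ and $m\to\infty$, and bounded $m$ is covered by \cite{aks}. We also use the Efron--Stein inequality in the following form.

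\begin{theorem}[{\cite[Theorem 3.1]{blm}}]\label{thm:es}
Let $F$ be a bounded function of independent random variables $\xi_1,\dots,\xi_s$, and for each $j$ let $F_j$ be a bounded function of all of them except $\xi_j$. Then $\Var F\le\sum_j\E(F-F_j)^2$.
\end{theorem}

\section{A Lower Bound for Counters}\label{sec:lower}

Fix an $(n,k)$-counter with $V$ auxiliary variables and $M$ clauses. We only switch on inputs with indices in $[k]$. For $S\subseteq[k]$ let $\cl(S)$ be the set of literals that unit propagation derives from $\{x_i:i\in S\}$, these inputs included.

The members of $\cl([k])$ are called \emph{atoms}. By (C2), no two atoms are complementary, and the only input literals in $\cl(S)$ are the $x_i$ with $i\in S$. So there are at most $A=V+k$ atoms. A \emph{rule} is a clause of the form $u_1\wedge\dots\wedge u_s\Rightarrow u$, where the \emph{body} $\{u_1,\dots,u_s\}$ consists of atoms and the \emph{head} $u$ is an atom. A clause has this form in at most one way, so there are at most $M$ rules. The set $\cl(S)$ is the closure of $\{x_i:i\in S\}$ under the rules.

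For every $S\subseteq[k]$ and $i\in[k]\setminus S$ we fix one derivation of $\cl(S\cup\{i\})\setminus\cl(S)$. It lists these atoms, starting with $x_i$. To each later atom it assigns a rule with that head, whose body atoms lie in $\cl(S)$ or earlier in the list.

\subsection{Random Inputs and Delays}

Let $\omega=\langle i_1,i_2,\dots\rangle$ be a sequence of independent uniform elements of $[k]$. For a set $P$ of positions put $S(P)=\{i_t:t\in P\}$ and $U(P)=\cl(S(P))$. The atoms of $U([t])\setminus U([t-1])$ are \emph{born} at step $t$, and those of $U(\emptyset)$ at step $0$. The rules of the derivation fixed for $S([t-1])$ and $i_t$ \emph{fire} at step $t$. Nothing happens at a step that repeats an index. At most $A$ rules ever fire.

\begin{definition}[delays]\label{def:delay}
Let $\cA$ be an upward closed family of subsets of $[k]$ with $\emptyset\notin\cA$ and $[k]\in\cA$. Define
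\[
 T=\min\{t:S([t])\in\cA\},\qquad T_j=\min\{t:S([t]\setminus\{j\})\in\cA\}.
\]
The \emph{delay} of position $j$ is $d_j=T_j-T$. We also put
\[
 Z=\sum_{j\ge1}\ \sum_{T\le t<T_j}\frac1t .
\]
\end{definition}

These values are finite almost surely, and $d_j=0$ for $j>T$. We apply the definition to two kinds of families. For an atom $u\notin\cl(\emptyset)$ we take $\{S:u\in\cl(S)\}$, and then $T$ is the step at which $u$ is born. For a rule whose body is not contained in $\cl(\emptyset)$ we take the sets $S$ for which $\cl(S)$ contains the body. If this rule fires, then it does so at step $T$. Other rules never fire.

The first lemma holds for bodies of any size. This is why we need no assumption on the width of clauses.

\begin{lemma}\label{lem:tail}
$\E e^{Z/2}\le2$. Hence $\E Z\le2$, and $\E(Z-z)_+\le4e^{-z/2}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Let $p_t$ be the number of $j\le t$ such that $S([t])\in\cA$ and $S([t]\setminus\{j\})\notin\cA$. It depends only on the multiset $\mu_t$ of the first $t$ entries of $\omega$. The sums $Z_t=\sum_{s\le t}p_s/s$ increase to $Z$. We show by induction that $\E[e^{Z_t/2}\mid\mu_t]\le2$.

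If $S([t])\notin\cA$, then $Z_t=0$. Otherwise let $q=p_t/t$. Given $\mu_t$, the first $t$ entries are in uniformly random order, so $S([t-1])\notin\cA$ with probability exactly $q$. In that case $Z_{t-1}=0$. In the other case we condition on $i_t$ as well and use the induction hypothesis. Therefore
\[
 \E[e^{Z_t/2}\mid\mu_t]\le e^{q/2}\bigl(q+2(1-q)\bigr)=2e^{q/2}(1-q/2)\le2 .
\]
Now let $t\to\infty$. The remaining claims follow from Jensen's inequality and from integrating $\Pr[Z>s]\le2e^{-s/2}$. \qed
\end{proof}

Put $\psi_g(d)=\min(1,d/g)^2$. The next lemma says that a position shortly before $T$ rarely has a delay comparable with its distance from $T$, even if we add up all scales.

\begin{lemma}\label{lem:scales}
Let $\gamma>0$. Let $\mathcal E$ be an event such that, for each $t$, the event $\mathcal E\cap\{T=t\}$ is invariant under permutations of the first $t-1$ positions. Then
\[
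 \E\Bigl[\one_{\mathcal E}\sum_{g<T}\ \sum_{T-\gamma g\le j<T}\psi_g(d_j)\Bigr]\le16\gamma\,\E[\one_{\mathcal E}Z],
\]
where $g$ ranges over $1,2,4,\dots$ and $j$ over positive integers.
\end{lemma}

\begin{proof}
Condition on $\mathcal E\cap\{T=t\}$, where $t\ge2$. Permuting the first $t-1$ positions permutes $d_1,\dots,d_{t-1}$, so these delays have the same distribution. The conditional expectation of the double sum is thus at most that of
\[
 \frac{\gamma}{t-1}\sum_{j<t}\ \sum_{g<t}g\,\psi_g(d_j).
\]
Summing two geometric series gives $\sum_{g<t}g\,\psi_g(d)\le4\min(d,t)$. By the definition of $Z$ we have $\sum_j\min(d_j,t)\le2tZ$. So the last display is at most $8\gamma tZ/(t-1)\le16\gamma Z$. \qed
\end{proof}

\subsection{Deriving the Count from Marked Inputs}

Let $B\ge16$ be a power of two, which will be a constant. Put $z=2\ln(1+M/V)$, and let $K$ be the least power of two with $K\ge z+4$. Then
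\begin{equation}\label{eq:K}
 \log K\le\log\log(4+M/V)+3 .
\end{equation}
Until the proof of Theorem \ref{thm:lower} we assume $k\ge2KB^3$. A \emph{scale} is a power of two $h$ with $1\le h\le k/(2KB^3)$. For a scale $h$ we write $\ell=B^2h$, so that $2K\ell\le k/B$.

\begin{definition}[window]
For a scale $h$ and an integer $a$ with $k/B\le a<Bk$, the \emph{window} is $(a,a+\ell]$. It is split into $B$ \emph{blocks} $(b,b+Bh]$. The \emph{extended block} is $X_b=(b,b+(B+1)h]$, the \emph{reserve} is $R=(a+2\ell,a+2\ell+(B+1)h]$, and the \emph{horizon} is $\eta=a+4K\ell$. The sequence $\omega_b$ is obtained from $\omega$ by exchanging the entries in $X_b$ with those in $R$.
\end{definition}

We have $X_b\subseteq(a,a+2\ell]$ and $R\subseteq(a+2\ell,\eta]$. Each $\omega_b$ has the same distribution as $\omega$. All notions refer to $\omega$ unless we say otherwise.

\begin{definition}[private, public and missed atoms]
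An atom $u$ born at $t\in(a,a+2\ell]$ is \emph{private} if $u\notin U([\eta]\setminus\{t\})$, and \emph{public} otherwise. A public atom born in a block $(b,b+Bh]$ is \emph{missed} if $u\notin U([b]\cup R)$.
\end{definition}

The reserve supplies all public atoms except the missed ones. A private atom is only needed if a later step uses it. We mark the positions that account for these two exceptions.

\begin{definition}[marked positions]
Let $N(\omega)$ be the set of positions $j$ of the window such that some rule fires at a step in $(j,a+2\ell]$ and has its body not contained in $U([\eta]\setminus\{j\})$. Let $q=|S([a+\ell])|$. A position of the window is \emph{marked} if it lies in $N(\omega)$ or in one of the $B$ sets $N(\omega_b)$, or if a missed atom or $y_q$ is born at it. The set of marked positions is denoted by $Q$.
\end{definition}

\begin{lemma}\label{lem:rebuild}
$y_q\in U([a]\cup R\cup Q)$.
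\end{lemma}

\begin{proof}
Let $W=U([a]\cup R\cup Q)$. We prove by induction on $t\in(a,a+\ell]$ that $W$ contains all public atoms born at $t$, and all atoms born at $t$ if $t\in Q$. This suffices, because by (C1) the atom $y_q$ is born at a step at most $a$ or at a marked position.

Let $t$ lie in the block $(b,b+Bh]$. We first show that an atom $u$, born at step $j$, belongs to $W$ in each of two cases:
\begin{enumerate}
\item[(i)] $j<t$ and $u$ is in the body of a rule that fires at step $t$,
\item[(ii)] $j\le b$ and $u$ is in the body of a rule that fires in $\omega_b$ at a step of $X_b$.
\end{enumerate}
This is clear if $j\le a$, and it follows from the induction hypothesis if $u$ is public. Let $u$ be private. Then the body is not contained in $U([\eta]\setminus\{j\})$. In case (i) this gives $j\in N(\omega)$. In case (ii) the set $U([\eta]\setminus\{j\})$ is the same for $\omega$ and $\omega_b$, so $j\in N(\omega_b)$. In both cases $j\in Q$, and the induction hypothesis gives $u\in W$.

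Suppose that $t\in Q$. Then $x_{i_t}\in W$. Following the derivation of step $t$ and using (i), we see that all atoms born at $t$ are in $W$.

Suppose that $t\notin Q$. Then no atom born at $t$ is missed, so the public ones lie in $U([b]\cup R)\setminus U([b])$. This is the set of atoms born in $\omega_b$ at the steps of $X_b$. The inputs of those steps are in $W$. Following their derivations in order and using (ii), we see that the whole set is contained in $W$. \qed
\end{proof}

\begin{corollary}\label{cor:many}
For every scale, $\frac1\ell\sum_a\E|Q|\ge(1-6/B)\,k$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:rebuild} and (C2) we have $|S([a]\cup R\cup Q)|\ge q$. Hence
\[
 |Q|\ge|S([a+\ell])\setminus S([a])|-|S(R)\setminus S([a])| .
\]
Put $\rho=1-1/k$. Since $k(1-\rho^\ell)\ge\ell(1-\ell/k)\ge\ell(1-1/B)$ and $|R|\le2\ell/B$, we get
\[
 \E|Q|\ge\rho^a\bigl(k(1-\rho^\ell)-|R|\bigr)\ge\rho^a\ell\,(1-3/B).
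\]
Finally, $\sum_a\rho^a=k(\rho^{\ceil{k/B}}-\rho^{Bk})\ge k(1-2/B-e^{-B})\ge k(1-3/B)$. \qed
\end{proof}

\subsection{Counting the Marks}

We now bound the number of marks from above, over all scales together. The number of clauses enters only through the following lemma.

\begin{lemma}\label{lem:needed}
$\sum_h\frac1\ell\sum_a\E|N(\omega)|\le32A$.
\end{lemma}

\begin{proof}
Suppose that a rule $r$ puts $j$ into $N(\omega)$, and use Definition \ref{def:delay} for $r$. Then $a<j<T\le a+2\ell$ and $T_j>\eta$. Put $g=2K\ell$. This is a power of two, different for different scales, and $g\le a<T$. We have $d_j>4K\ell-2\ell\ge g$, so $\psi_g(d_j)=1$. We also have $j\ge T-g/K$.

For a given $T$ there are at most $2\ell$ possible values of $a$. The event that $r$ fires at step $t$ depends only on $S([t-1])$ and $i_t$. So Lemma \ref{lem:scales}, with $\gamma=1/K$, bounds the sum in the statement by
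\[
 \frac{32}{K}\sum_r\E[\one_{\{r\text{ fires}\}}Z_r],
\]
where $Z_r$ is the variable $Z$ of the rule $r$. Now write $Z_r\le z+(Z_r-z)_+$. At most $A$ rules fire, so by Lemma \ref{lem:tail}
\[
 \sum_r\E[\one_{\{r\text{ fires}\}}Z_r]\le Az+4Me^{-z/2}\le Az+4V\le AK .
\]
This proves the lemma. \qed
\end{proof}

It remains to count the missed atoms. We compare a lower and an upper bound on one variance. Private atoms contribute the same amount to both, and so they cancel.

\begin{lemma}\label{lem:missed}
Let $\nu$ be the number of missed atoms of a window. Then
\[
 \sum_h\frac1\ell\sum_a\E\nu\le(1+1/B)\,A\,\bigl(\log(4KB^2)+3+64B\bigr).
\]
\end{lemma}

\begin{proof}
Fix an atom $u\notin\cl(\emptyset)$ and use Definition \ref{def:delay} for $u$. Fix a window and one of its blocks $(b,b+Bh]$. Let $f(t)$ be $1$ for $t\le b+Bh$, be $0$ for $t\ge b+(B+1)h$, and be linear in between. Put $F=f(T)$, and let $F'$ be the value of $F$ on $\omega_b$.

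The variable $F$ depends only on the entries in $[b]\cup X_b$. Given the first $b$ entries, $F$ and $F'$ are therefore independent and identically distributed, and the conditional expectation of $(F-F')_+^2$ is the conditional variance of $F$. For $j\in X_b$, the variable $f(T_j)$ depends only on the entries in $([b]\cup X_b)\setminus\{j\}$. Theorem \ref{thm:es} gives
\begin{equation}\label{eq:es}
 \E(F-F')_+^2\le\E\sum_{j\in X_b}\bigl(f(T)-f(T_j)\bigr)^2 .
\end{equation}

Let $\mathcal P$ be the event that $T\in X_b$ and $u$ is private. Let $\mathcal M$ be the event that $u$ is born in the block and is missed. These events are disjoint. On $\mathcal P$ we have $[b]\cup R\subseteq[\eta]\setminus\{T\}$, so $F'=0$. On $\mathcal M$ we have $F=1$ and $F'=0$. Thus
\begin{equation}\label{eq:left}
 (F-F')_+^2\ge\one_{\mathcal P}F^2+\one_{\mathcal M}.
\end{equation}

Consider the sum in \eqref{eq:es}. It vanishes unless $T\in X_b$. Its term $j$ vanishes for $j>T$, and is always at most $\psi_h(d_j)$. If $u$ is private, then the term $j=T$ equals $F^2$. If $u$ is public, then $d_T\le4K\ell$. So the sum is at most $\one_{\mathcal P}F^2+\one_{\{T\in X_b\}}Y_h$, where
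\[
 Y_h=\one_{\{d_T\le4KB^2h\}}\,\psi_h(d_T)+\one_{\{h<T\}}\sum_{T-2Bh\le j<T}\psi_h(d_j).
\]
Together with \eqref{eq:es} and \eqref{eq:left}, this gives $\Pr[\mathcal M]\le\E[\one_{\{T\in X_b\}}Y_h]$.

The variable $Y_h$ does not depend on $a$ or $b$. A given position lies in $X_b$ for at most $B(B+1)h=(1+1/B)\ell$ pairs $(a,b)$. Hence $u$ contributes at most $(1+1/B)\,\E\sum_hY_h$ to the sum in the statement.

At most $\log(4KB^2)+1$ scales satisfy $d_T/(4KB^2)\le h\le d_T$, and the values $\psi_h(d_T)$ with $h>d_T$ add up to at most $4/3$. So the first terms of the $Y_h$ add up to at most $\log(4KB^2)+3$. By Lemma \ref{lem:scales} with $\gamma=2B$ and Lemma \ref{lem:tail}, the second terms have total expectation at most $32B\,\E Z\le64B$. Summing over the atoms completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a constant $c$ such that every $(n,k)$-counter with $V$ auxiliary variables and $M$ clauses satisfies
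\[
 (V+2k)\bigl(\log\log(4+M/V)+c\bigr)\ge(1-\varepsilon)\,k\log k .
\]
In particular, $V\log\log(4+M/V)=\Omega(k\log k)$.
\end{theorem}

\begin{proof}
Choose $B\ge8/\varepsilon$. If $k<2KB^3$, then the inequality follows from \eqref{eq:K} for a suitable $c$. Otherwise there are at least $\log(k/(2KB^3))$ scales. For each window,
\[
 \E|Q|\le1+\E\nu+(B+1)\,\E|N(\omega)| .
\]
At each scale the term $1$ contributes at most $Bk/\ell\le k/B$ to $\frac1\ell\sum_a\E|Q|$. So Corollary \ref{cor:many} and Lemmas \ref{lem:needed} and \ref{lem:missed} give
\[
 (1-7/B)\,k\log\frac{k}{2KB^3}\le(1+1/B)\,A\,(\log K+c_1),
\]
where $c_1\ge\log(2B^3)$ depends only on $B$. It follows that
\[
 (1-8/B)\,k\log k\le(A+k)(\log K+c_1).
\]
By \eqref{eq:K} we can take $c=c_1+3$. The last claim holds because $V\ge k$ and $\log\log4=1$. \qed
\end{proof}

\section{A Counter with Few Variables}\label{sec:upper}

In this section we move the true inputs onto $k+O(n/\log n)$ wires using only $O(n)$ variables, and then sort these wires. Most of the work is done by rounds of hashing. The values that pass from one round to the next get no variables of their own. They are read off as conjunctions of a much smaller set of variables. Hashing blocks of inputs is also the basis of the grid compression of \cite{kps}, which gives encodings that are not arc-consistent.

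Fix $\varepsilon>0$ and a clause budget $M\ge n^{1+\varepsilon}$, and let $n$ be large. We may assume that $n$ is a power of two. Otherwise we add inputs, set them to false by unit clauses, and halve $\varepsilon$. Put
\[
 L=\log n,\qquad H=(L+2)^2,\qquad m=\floor{\tfrac12\log(M/n)} .
\]
Let $D$ be the least power of two with $D\ge HL$, and put
\[
 N=n/D,\qquad G=(2D)^3,\qquad P=(512\,GD)^3 .
\]
Then $NH\le n/L$, $m=\Omega(\log n)$ and $\log m=\Theta(\log\log M)$. Whenever we sort, we use the network of Theorem \ref{thm:aks} for this $m$, in the standard encoding. Since $D$, $G$ and $P$ are polylogarithmic in $n$, sorting that many wires costs $O(1)$ variables per wire.

\subsection{Two Random Choices}

The first step leaves only a small fraction of the ones to be dealt with. Its pattern of sorting, shuffling and sorting again is also used in \cite{chvatal}.

\begin{lemma}\label{lem:thin}
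There is a network on $n$ wires made of two layers of $P$-sorters, with at most $k+n/P$ outputs designated as \emph{kept}, such that every input with at most $k$ ones leaves at most $N/(512G)$ ones on the other outputs.
\end{lemma}

\begin{proof}
Sort $n/P$ groups of $P$ wires, permute all wires uniformly at random, and sort groups of $P$ wires again. Keep the first $\ceil{kP/n}$ outputs of each sorter of the second layer.

Fix a result of the first layer with at most $k$ ones, and let $Y$ be the number of ones that are not kept. The number of ones entering a sorter of the second layer is hypergeometric, with mean at most $kP/n$ and variance at most $P$. Hence $\E Y\le n/\sqrt P$. A transposition changes $Y$ by at most $1$. Revealing the permutation one value at a time, we get $\Pr[Y>\E Y+t]\le e^{-t^2/(2n)}$ from Azuma's inequality. For $t=2n\sqrt{\ln(P+1)/P}$ this probability is at most $(P+1)^{-2n/P}$.

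The first layer has at most $(P+1)^{n/P}$ possible results. So one permutation gives $Y\le n/\sqrt P+t\le n/P^{1/3}=N/(512G)$ for all of them with at most $k$ ones. \qed
\end{proof}

The second lemma is a standard peeling property of random hash functions.

\begin{lemma}\label{lem:hash}
There are partitions $\pi_1,\dots,\pi_H$ of $[N]$ into \emph{buckets} of size $G$ with the following property. Let $[N]\supseteq X_1\supseteq\dots\supseteq X_{H+1}$ and $|X_1|\le N/(512G)$. Suppose that, for each $\tau\le H$, every member of $X_{\tau+1}$ shares its bucket of $\pi_\tau$ with another member of $X_\tau$. Then $X_{H+1}=\emptyset$.
\end{lemma}

\begin{proof}
Let $X$ have $s\le N/(512G)$ members, and place them one by one into a random partition. Each lands in an occupied bucket with conditional probability at most $sG/(N-s)\le1/256$. If more than $s/2$ members end up sharing a bucket with another one, then more than $s/4$ have landed in occupied buckets. This has probability at most $2^s256^{-s/4}=2^{-s}$.

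Take $L+2$ independent partitions. Since $\sum_{s\ge1}N^s2^{-s(L+2)}<1$, we can fix them so that every such $X$ has at least half of its members alone in one of them. Repeat this list $L+2$ times. A member that is alone with respect to a set is also alone with respect to its subsets. So each pass through the list at least halves $|X_\tau|$. \qed
\end{proof}

\subsection{Compressing Sparse Unary Numbers}

Let $a_1,\dots,a_N\in\{0,\dots,D-1\}$, and let at most $N/(512G)$ of these numbers be positive. We want to represent their sum by the number of true variables among $NH$ variables. We first describe the process on numbers.

Start with $a^1_v=a_v$. In round $\tau=1,\dots,H$, each bucket of $\pi_\tau$ is treated separately. Call its member $v$ \emph{present} if $a^\tau_v>0$, and let $p$ be the number of present members. With $u$ and $v$ ranging over the present members, put
\begin{align*}
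 z&=\min\bigl(D,(p-1)_+\bigr), &
 \theta_v&=\max\bigl(\{z\}\cup\{a^\tau_u-1:u<v\}\bigr),\\
 r&=\max\bigl(\{z\}\cup\{a^\tau_u-1:u\text{ present}\}\bigr), &
 a^{\tau+1}_v&=\min(a^\tau_v-1,\theta_v).
\end{align*}
For the other members $a^{\tau+1}_v=0$. The bucket \emph{retains} $p-z+r$ units.

In words, each present member pays one unit to the bucket. Of these units, $z$ are put in a register. The members are then compared with the register in turn. The larger value stays, and the smaller one goes on to the next round.

\begin{example}
Let $D=8$, and let the positive values in a bucket be $\langle6,2,7\rangle$. Then $p=3$ and $z=2$. After the payment the values are $\langle5,1,6\rangle$, and the $\theta_v$ are $\langle2,5,5\rangle$. The values $\langle2,1,5\rangle$ go on. The bucket retains $1+6=7$ of the $15$ units.
\end{example}

\begin{observation}\label{obs:conserve}
The total retained in all rounds is $\sum_va_v$.
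\end{observation}

\begin{proof}
Comparisons preserve sums, so in each bucket $z+\sum(a^\tau_v-1)=r+\sum a^{\tau+1}_v$, where the sums are over the present members. Hence no unit is lost or created. If $v$ is the only present member, then $z=\theta_v=0$ and $a^{\tau+1}_v=0$. By Lemma \ref{lem:hash}, all $a^{H+1}_v$ are $0$. \qed
\end{proof}

Storing every $\theta_v$ in unary would cost $n$ variables per round. The payment lets us avoid this. If many members are present, then all $\theta_v$ are equal. If few are present, then their values can be recovered from a superimposed code. We use the code of Kautz and Singleton \cite{ks}.

Identify the $G=(2D)^3$ members of a bucket with the polynomials of degree at most $2$ over the field with $2D$ elements. A \emph{cell} is the set of polynomials that take a given value at a given point. There are $4D^2$ cells. Each member lies in $2D$ of them, and two members share at most two. For a cell $C$ let $\Theta_C$ be the maximum of $\theta_v$ over the present $v\in C$, or $0$ if there is none.

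\begin{lemma}\label{lem:cells}
Every present member $v$ satisfies $\theta_v=\min_{C\ni v}\Theta_C$.
\end{lemma}

\begin{proof}
Clearly $\Theta_C\ge\theta_v$ if $v\in C$. If $p\le D$, then the other present members lie in at most $2(D-1)$ of the cells of $v$, and any remaining cell gives equality. If $p>D$, then $z=D$, so $\theta_u=D$ for every present $u$. \qed
\end{proof}

\begin{lemma}\label{lem:compress}
Let $\alpha_{v,\rho}$, for $1\le\rho<D$, be variables standing for $a_v\ge\rho$. There is an acyclic set of definite Horn clauses with $O(NH)$ new variables, among them $NH$ \emph{result variables}, with the following property. Whenever at most $N/(512G)$ of the $a_v$ are positive, unit propagation from the true $\alpha_{v,\rho}$ derives exactly $\sum_va_v$ result variables. Apart from the clauses of sorters, there are $n(\log n)^{O(1)}$ clauses.
\end{lemma}

\begin{proof}
For $\rho\ge1$ we define conjunctions $\Gamma_\tau(v,\rho)$ that will express $a^\tau_v\ge\rho$. If $\rho+\tau>D$, then $\Gamma_\tau(v,\rho)$ is false, and clauses that contain it are omitted. Otherwise
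\[
 \Gamma_1(v,\rho)=\alpha_{v,\rho},\qquad
 \Gamma_{\tau+1}(v,\rho)=\Gamma_\tau(v,\rho+1)\wedge\bigwedge_{C\ni v}c_{C,\rho},
\]
where the $c_{C,\rho}$ belong to round $\tau$ and to the bucket of $v$ in $\pi_\tau$.

Each bucket of each round $\tau$ has its own variables $p_v$, $c_{C,\rho}$ and $r_\rho$, for its members $v$, its cells $C$ and $\rho\in[D]$. It has a sorting network on the $p_v$, with outputs $t_1,\dots,t_G$. For members $u$ and $v$ it has the clauses
\begin{align*}
 \Gamma_\tau(v,1)&\Rightarrow p_v,\\
 p_v\wedge t_{\rho+1}&\Rightarrow c_{C,\rho} &&(v\in C),\\
 p_v\wedge\Gamma_\tau(u,\rho+1)&\Rightarrow c_{C,\rho} &&(v\in C,\ u<v),\\
 t_{\rho+1}&\Rightarrow r_\rho,\\
 \Gamma_\tau(u,\rho+1)&\Rightarrow r_\rho .
\end{align*}
Its result variables are $t_1$, $t_{D+2},\dots,t_G$ and $r_1,\dots,r_D$. There are $G$ of them.

Suppose that $\Gamma_\tau(v,\rho)$ is derived exactly when $a^\tau_v\ge\rho$, as is the case for $\tau=1$. Then $p_v$ is derived exactly for the present $v$. For $\rho\in[D]$, the variables $t_{\rho+1}$, $c_{C,\rho}$ and $r_\rho$ are derived exactly when $z\ge\rho$, $\Theta_C\ge\rho$ and $r\ge\rho$, respectively. By Lemma \ref{lem:cells}, the assumption holds for $\tau+1$ as well. The number of derived result variables of the bucket is $p-z+r$, and Observation \ref{obs:conserve} gives the total.

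Since $4D^2\cdot D\le G$, a bucket uses $O(G)$ variables. It has polylogarithmically many clauses outside its sorting network, and there are $HN/G$ buckets. \qed
\end{proof}

\subsection{The Construction}

The counter has five parts. The first three compute the count, the fourth is needed only for arc-consistency, and the fifth sets the outputs.
\begin{enumerate}
\item Apply the network of Lemma \ref{lem:thin} to $x_1,\dots,x_n$.
\item Complete the outputs that are not kept to $n$ wires, using new variables that are set to false by unit clauses. Split these wires into $N$ groups of size $D$, and sort each group. Let $b_v$ be the number of ones in group $v$, and let $\beta_{v,1},\dots,\beta_{v,D}$ be its outputs. Add the clauses $\beta_{v,\rho}\Rightarrow\beta_{v,1}$ for $\rho\ge2$.
\item Apply Lemma \ref{lem:compress} with $\alpha_{v,\rho}=\beta_{v,\rho+1}$, that is, with $a_v=(b_v-1)_+$. \emph{Network I} sorts the kept wires, the variables $\beta_{v,1}$ and the result variables.
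\item Put $e^1_v=\beta_{v,1}$. For $\tau\le H$, each bucket $w$ of $\pi_\tau$ and each $v\in w$, add the clauses
\[
 e^{\tau+1}_v\Rightarrow e^\tau_v,\qquad
 e^{\tau+1}_v\Rightarrow\bigvee_{u\in w\setminus\{v\}}e^\tau_u,\qquad
 e^\tau_v\wedge e^\tau_u\Rightarrow e^{\tau+1}_v\quad(u\in w\setminus\{v\}),
\]
which define $e^{\tau+1}_v$, and the clauses
\begin{equation}\label{eq:copy}
 e^\tau_v\wedge\neg e^{\tau+1}_v\wedge\beta_{v,\rho}\Rightarrow g^\tau_{w,\rho}\qquad(\rho\in[D]).
\end{equation}
\emph{Network II} sorts the kept wires and the variables $g^\tau_{w,\rho}$.
\item Add the output clauses of both Networks I and II, with the same $y_1,\dots,y_k$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\varepsilon>0$ be fixed and $n$ sufficiently large. For all $1\le k\le n$ and $M\ge n^{1+\varepsilon}$ there is an arc-consistent $(n,k)$-counter with at most $M$ clauses and $O(n+k\log k/\log\log M)$ variables.
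\end{theorem}

\begin{proof}
Let $S\subseteq[n]$ be the set of true inputs. We define the \emph{intended} values of the variables in the order of construction. The wires of sorters and the $e^\tau_v$ get the values that they compute. The variables of Lemma \ref{lem:compress} are true if they are derived. A variable $g^\tau_{w,\rho}$ is true if \eqref{eq:copy} forces it. Finally, $y_j$ is true for $j\le|S|$.

Let $|S|\le k$. By Lemma \ref{lem:thin}, at most $N/(512G)$ groups are non-empty. By Lemma \ref{lem:compress}, Network I receives exactly $|S|$ ones. By Lemma \ref{lem:hash}, each non-empty group $v$ has exactly one round $\tau$ in which $e^\tau_v\wedge\neg e^{\tau+1}_v$ holds. In that round $e^\tau_u$ is false for all other members $u$ of its bucket $w$, so $g^\tau_{w,\rho}=\beta_{v,\rho}$ for all $\rho$. All remaining variables $g$ are false. Thus Network II also receives exactly $|S|$ ones.

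{\em Condition (C1).} For $|S|\le k$, the ones that enter Network I are all derived by unit propagation, and so are $y_1,\dots,y_{|S|}$. For larger $S$ we apply this to a subset of size $k$.

{\em Condition (C2).} The intended values satisfy Parts 1--4 for every $S$. They satisfy Part 5 by the above if $|S|\le k$, and because all $y_j$ are true if $|S|>k$.

{\em Condition (C3).} Let $|S|<k$ and assume $\neg y_{|S|+1}$. Unit propagation derives only intended values, since these form a model of the assumptions. The output clauses set all outputs of value $0$ of both networks to false. By Observation \ref{obs:net}, all inputs of Network I get assigned. They include the kept wires and all $\beta_{v,1}$. Then all $e^\tau_v$ get assigned, round by round, and the true variables $g$ are derived. By Observation \ref{obs:net} for Network II, the other variables $g$ become false.

Now $\neg\beta_{v,\rho}$ is derived for every $\rho>b_v$. It follows from \eqref{eq:copy} if $b_v>0$, and from $\neg\beta_{v,1}$ if $b_v=0$. So all outputs of value $0$ of the network formed by Parts 1 and 2 are false. Observation \ref{obs:net} gives $\neg x_i$ for all $i\notin S$.

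{\em Size.} Outside Networks I and II there are $O(n)$ variables. Each of these networks has $k+O(n/L)$ inputs, and hence $O(n+kL/\log m)$ variables. Since $k\log(n/k)\le n$, this is $O(n+k\log k/\log\log M)$. A sorter has at most $2^m\le\sqrt{M/n}$ clauses per variable. So there are at most $n(\log n)^{O(1)}\sqrt{M/n}\le M$ clauses. \qed
\end{proof}

\section{Comparison of Encodings}\label{sec:comp}

We now put the bounds together, beginning with a fixed clause budget.

\begin{theorem}\label{thm:all}
Let $\varepsilon>0$ be fixed and $n$ sufficiently large. For all $1\le k\le n$ and $M\ge n^{1+\varepsilon}$, the least number of variables, inputs included, of an $(n,k)$-counter with at most $M$ clauses is
\[
 \Theta\Bigl(n+\frac{k\log k}{\log\log M}\Bigr).
\]
The same holds for arc-consistent counters.
\end{theorem}

\begin{proof}
There are $n$ inputs. The rest follows from Theorems \ref{thm:lower} and \ref{thm:upper}. \qed
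\end{proof}

To compare this with selection networks we use a theorem of Alekseyev \cite{alekseyev} (see \cite[Section 5.3.4]{knuth}). It says that a network of comparators which selects the $k$ largest of $n$ inputs has at least $(n-k)\ceil{\log(k+1)}$ comparators.

\begin{observation}
If the standard encoding of a selection network has at most $M$ clauses, where $M\ge4$, then it has $\Omega((n-k)\log k/\log\log M)$ variables.
\end{observation}

\begin{proof}
Each sorter has order $s\le\log(M+1)$ and uses $s$ variables. By \cite{aks} it can be replaced with $O(s\log s)$ comparators. Now apply Alekseyev's theorem. \qed
\end{proof}

For $k=\floor{n/\log n}$ and $M=n^{1+\varepsilon}$, the counter of Theorem \ref{thm:upper} therefore has fewer variables than all these encodings by a factor of $\Omega(\log n/\log\log n)$. When $k$ is proportional to $n$, networks of sorters are optimal, whichever weight between $1$ and $2^n$ is given to variables.

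\begin{theorem}\label{thm:lambda}
Let $\delta>0$ be fixed and $n$ sufficiently large. For all $\delta n\le k\le n$ and $1\le\lambda\le2^n$, the minimum of $\lambda V+M$ over all $(n,k)$-counters with $V$ auxiliary variables and $M$ clauses is
\[
 \Theta\Bigl(\frac{\lambda\,n\log n}{\log\log(4+\lambda)}\Bigr).
\]
This order is attained by the arc-consistent counter given by a sorting network with sorters of order at most $m=\max(2,\floor{\log\lambda})$.
\end{theorem}

\begin{proof}
Put $\phi(t)=\log\log(4+t)$ and $\mu=M/V$. The function $\phi$ is positive, increasing and concave for $t\ge0$, so $t/\phi(t)$ is increasing. By Theorem \ref{thm:lower} there is a constant $c>0$ such that
\[
 \lambda V+M=(\lambda+\mu)V\ge ck\log k\cdot\frac{\lambda+\mu}{\phi(\lambda+\mu)}\ge ck\log k\cdot\frac{\lambda}{\phi(\lambda)} .
\]
For the upper bound take the network of Theorem \ref{thm:aks} with its output clauses. We have $m\le n$ and $\log m=\Theta(\phi(\lambda))$. Hence $V=O(n\log n/\phi(\lambda))$ and $M=O(2^mV)=O(\lambda V)$. \qed
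\end{proof}

For large budgets the leading constant in Theorem \ref{thm:lower} is the right one. It is attained by the totalizer of \cite{bb} with many children per node.

\begin{theorem}\label{thm:const}
Let $M=M(n)$ satisfy $\log\log M=\omega(\log\log n)$ and $\log\log M=o(\log n)$. The least number of auxiliary variables of an $(n,n)$-counter with at most $M$ clauses is $(1+o(1))\,n\log n/\log\log M$. The same holds for arc-consistent counters.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:lower}. For the upper bound put $f=\floor{\log M/\log(n+1)}-2$, so that $\log f=(1-o(1))\log\log M$. Take a tree of depth $\ceil{\log n/\log f}$ with the inputs as leaves and at most $f$ children per node. An inner node with $s$ leaves below it has $s$ variables, which count the true ones in unary. A leaf has its input as its only variable. The variables of the root are the outputs.

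For each choice of counts $j_1,j_2,\dots$ for the children of a node, not all zero, add a clause. It says that variable $j_1$ of the first child, variable $j_2$ of the second child, and so on, imply variable $j_1+j_2+\cdots$ of the node. Children with count $0$ are left out.

Conditions (C1) and (C2) are immediate. For (C3), suppose that a node has $j$ true inputs below it and that its variable $j+1$ is false. Then the first variable of value $0$ of each child, if there is one, is forced to be false. This continues down to the leaves. There are at most $n\ceil{\log n/\log f}$ auxiliary variables and at most $(n+1)^{f+2}\le M$ clauses. \qed
\end{proof}

Our last statement concerns circuits. The classical bound for sorting \cite{ls,pv} counts gates of fan-in two. With unbounded fan-in we can determine the number of disjunctions alone.

\begin{corollary}
Polynomial-size circuits of AND and OR gates of unbounded fan-in that sort $n$ bits need $\Omega(n\log n/\log\log n)$ OR gates, and $O(n\log n/\log\log n)$ OR gates suffice.
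\end{corollary}

\begin{proof}
Give a variable to each OR gate and to each output. Every AND gate computes a conjunction of inputs and OR gates. So each wire into an OR gate or an output gives one Horn clause. These clauses form a polynomial-size $(n,n)$-counter, and Theorem \ref{thm:lower} applies. Conversely, take Theorem \ref{thm:aks} with $m=\floor{\log n}$, and write each output of each sorter as an OR of ANDs. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Directly encoded $m$-sorters save a factor of order $\log m$ in variables and cost about $2^m$ clauses each. We have shown that for $k=\Theta(n)$ no counter gets a better exchange, up to constant factors in the number of variables. For smaller $k$ and at least $n^{1+\varepsilon}$ clauses, networks can be beaten, and $\Theta(n+k\log k/\log\log M)$ variables in total are necessary and sufficient.

The lower bound relies on propagation to the outputs. It says nothing about formulas that only enforce one bound. For $k=o(n)$ we have not determined the optimum under clause budgets below $n^{1+\varepsilon}$, nor the number of auxiliary variables alone when the term $n$ dominates. It would also be interesting to know the leading constant for polynomially many clauses, and whether the optimal order can be reached without networks of the AKS type.

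\end{document}
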